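# A short proof of near selfoptimality for multiarmed bandits with controlled arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabik proved that two strategies with forcing and one with randomization are nearly optimal for a Markov bandit with controlled arms and average cost. We derive all three theorems from one application of the martingale law of large numbers and one deterministic inequality. The assumptions are unchanged, and each conclusion is strengthened. An example shows that the new constant for forcing with a fixed horizon is best possible.

## 1. Introduction

This paper concerns the bandit model of Drabik [2]. There are $N>1$ arms with state space $E$, a control set $U$, and a bounded measurable cost $c:E\times U\to[0,\infty)$ with supremum $\|c\|$. Arm $j$ has an unknown parameter $\theta^{0,j}\in\Theta$, and its state at time $t$ is $x_t^j$.

Let $\mathfrak F_t$ be generated by all states and decisions up to and including time $t$. Playing arm $j$ at time $t$ with a measurable control function $u:E\to U$ costs $c(x_t^j,u(x_t^j))$. The conditional law of $x_{t+1}^j$ given $\mathfrak F_t$ is then $P_u^{\theta^{0,j}}(x_t^j,\cdot)$.

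As in [2], each kernel $P_u^\theta$ has an invariant probability measure $\pi_u^\theta$, and for some $\gamma\in(0,1)$,

$$|(P_u^\theta)^n(x,A)-\pi_u^\theta(A)|\le\gamma^n\qquad\text{for all }\theta,u,x,A,n. \tag{1.1}$$

Write

$$f_u(x)=c(x,u(x)),\qquad J^\theta(u)=\int_E f_u\,d\pi_u^\theta,\qquad \lambda(\theta)=\inf_u J^\theta(u).$$

We are given $\varepsilon>0$ and control functions $u_1,\dots,u_r$ such that $\min_kJ^\theta(u_k)\le\lambda(\theta)+\varepsilon$ for every $\theta$. This assumption comes from Stettner [7].

A *pair* $p=(j,k)$ consists of arm $j$ and the control function $u_k$. There are $M=Nr$ pairs. Put

$$g_p=J^{\theta^{0,j}}(u_k),\qquad g=\min_p g_p,\qquad \lambda^*=\min_j\lambda(\theta^{0,j}),$$

so that

$$g\le\lambda^*+\varepsilon. \tag{1.2}$$

Let $T_p(t)$ be the number of moments before $t$ at which $p$ is used, and let $C_p(t)$ be the total cost of these moments. The observed average of $p$ and the overall average cost are

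$$J_p(t)=\frac{C_p(t)}{T_p(t)},\qquad J(t)=\frac1t\sum_pC_p(t).$$

The *leader* at time $t$ is the pair with the smallest $J_p(t)$, ties being broken by a fixed rule.

Three strategies that mostly play the leader are studied in [2]. Theorems 2.1, 3.1 and 4.1 there state, respectively, that almost surely

$$\limsup_{t\to\infty} J(t)\le g+2\varepsilon,\qquad \limsup_{t\to\infty} J(t)=g,\qquad \limsup_{t\to\infty}|J(t)-g|\le\varepsilon(2\|c\|+3).$$

Together with (1.2), these give near optimality. The theorems with the same numbers below imply all three statements.

Playing the leader outside a sparse set of forced trials goes back to Robbins [6]; see also [1]. The classical argument shows that inferior choices eventually stop leading. The proofs in [2] follow this plan. They approximate $J(t)$ by a mixture of the $g_p$, identify a set of nearly optimal pairs, and show that the mixture concentrates on that set. Randomization requires three further martingales. We need none of these steps, because *when a pair is chosen as leader, the whole cost it has incurred so far is already small on average*.

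The idea of comparing the overall average directly with the observed averages is found in the work of de Farias and Megiddo [3], [4] on randomized expert algorithms. That is the closest earlier argument known to us. Our Lemma 2.2 is a deterministic form of their comparison, proved by the familiar device of looking at the last time a choice was made. It applies equally to forcing and randomization. Lemma 2.1 reproves the block martingale estimate of [2, Proposition 2.1] in a form that serves all three strategies. No result of these papers is assumed.

The proofs use only the following strong law, a special case of [5, Theorem 2.18]: *if $Z_1,Z_2,\dots$ are uniformly bounded martingale differences, then $m^{-1}(Z_1+\dots+Z_m)\to0$ almost surely.*

Section 2 contains the two main lemmas and treats forcing with a fixed horizon. Sections 3 and 4 apply them to a doubling horizon and to randomization. Section 5 gives the example.

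The decision horizon is chosen by means of the quantity

$$\delta(L)=\sup_{\theta,u,x}\Big|\frac1L\sum_{i=0}^{L-1}(P_u^\theta)^if_u(x)-J^\theta(u)\Big|.$$

Throughout, $\kappa$ is any positive integer with

$$\delta(\kappa)\le\varepsilon, \tag{1.3}$$

which is condition (1.4) of [2]. Such integers exist by the following estimate (compare [2, Lemma 1.1]).

**Lemma 1.1.** *We have $\delta(L)\le\|c\|/((1-\gamma)L)$.*

*Proof.* Apply (1.1) to $A=\{f_u>y\}$ and integrate over $0\le y\le\|c\|$. This gives $|(P_u^\theta)^if_u(x)-J^\theta(u)|\le\|c\|\gamma^i$. Now average over $i<L$. ∎

## 2. Strategy with forcing and a fixed decision horizon

All three strategies have the following form. Time is divided in advance into finite intervals, called *blocks*. A pair is chosen at the start of each block and used throughout it. Each block is either *greedy* or *exploratory*, and a greedy block uses the pair that leads at its start. The first $M$ blocks are exploratory and try every pair once.

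For the strategy of this section, all blocks have length $\kappa$. Take multiples $0=a_0<a_1<\cdots$ of $\kappa$ such that $a_{n+1}\ge a_n+M\kappa$ and the set of forcing times

$$F=\bigcup_{n\ge0}[a_n,a_n+M\kappa)$$

has density zero. The $M$ blocks of each forcing interval are exploratory and go to the $M$ pairs in turn. All other blocks are greedy.

The next two lemmas hold for every strategy of the general form above.

**Lemma 2.1.** *Fix a pair $p$ and an integer $L\ge1$. Cut each block, from the left, into windows of length $L$ and a possibly empty remainder shorter than $L$. Suppose that almost surely $T_p(t)\to\infty$ and only $o(T_p(t))$ of the uses of $p$ before $t$ fall in remainders. Then*

$$\limsup_{t\to\infty}|J_p(t)-g_p|\le\delta(L)\qquad\text{a.s.}$$

*Proof.* Let $\tau_m$ be the start of the $m$th window in which $p$ is used, and let $Y_m$ be the average cost in that window. Then $\tau_m$ is an a.s. finite stopping time, and $Y_m$ is $\mathfrak F_{\tau_{m+1}}$-measurable. The pair does not change within a window, so the Markov property on each event $\{\tau_m=s\}$ gives

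$$|\mathbb E(Y_m\mid\mathfrak F_{\tau_m})-g_p|\le\delta(L).$$

The variables $Y_m-\mathbb E(Y_m\mid\mathfrak F_{\tau_m})$ are martingale differences bounded by $\|c\|$. By the strong law,

$$\limsup_{m\to\infty}\Big|\frac{Y_1+\dots+Y_m}{m}-g_p\Big|\le\delta(L)\qquad\text{a.s.}$$

If $p$ has completed $m=m(t)$ windows by time $t$, these windows contain all but $o(T_p(t))$ of its uses before $t$. Costs are bounded, so $J_p(t)=m^{-1}(Y_1+\dots+Y_m)+o(1)$. ∎

Let $X(t)$ be the number of exploratory moments before $t$. Let $\ell(t)$ be the greatest length of a greedy block starting before $t$, or $0$ if there is none.

**Lemma 2.2.** *Consider a trajectory on which $\ell(t)/t\to0$, $X(t)/t\to\rho$, and $\limsup_t|J_p(t)-g_p|\le b$ for every $p$. On this trajectory,*

$$\limsup_{t\to\infty}|J(t)-g|\le b+\rho\|c\|.$$

*Proof.* Since $J(t)$ is a weighted mean of the $J_p(t)$, we have $\liminf_t J(t)\ge g-b$.

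For the upper bound, take $\beta>g+b$ and choose $t_0$ such that $\min_pJ_p(s)\le\beta$ for all $s\ge t_0$. Fix $t>t_0$ and a pair $p$. Let $s$ be the last time in $[t_0,t)$ at which a greedy block of $p$ starts. Since $p$ leads at time $s$,

$$C_p(s)\le\beta T_p(s)\le\beta T_p(t).$$

If there is no such time, put $s=t_0$; then $C_p(s)\le\|c\|t_0$.

In either case, during $[s,t)$ the pair $p$ is used in at most one greedy block, and otherwise only at exploratory moments. Writing $X_p(t)$ for the number of its exploratory uses before $t$, we obtain

$$C_p(t)\le\beta T_p(t)+\|c\|\big(t_0+\ell(t)+X_p(t)\big).$$

Sum over $p$ and divide by $t$:

$$J(t)\le\beta+\|c\|\,\frac{Mt_0+M\ell(t)+X(t)}{t}.$$

Let $t\to\infty$ and then $\beta\downarrow g+b$. ∎

**Theorem 2.1.** *Under the strategy with forcing and a fixed horizon, almost surely*

$$\limsup_{t\to\infty}|J(t)-g|\le\varepsilon.$$

*In particular, $\limsup_tJ(t)\le g+\varepsilon\le\lambda^*+2\varepsilon$.*

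*Proof.* Forcing uses every pair infinitely often, and for $L=\kappa$ there are no remainders. By Lemma 2.1 and (1.3), almost surely $\limsup_t|J_p(t)-g_p|\le\varepsilon$ for all $p$. Also $\ell(t)\le\kappa$ and $X(t)=o(t)$. Apply Lemma 2.2 with $b=\varepsilon$ and $\rho=0$, and then (1.2). ∎

*Remark 2.1.* The estimates in the proof of [2, Theorem 2.1] add up to $g+3\varepsilon$, rather than the stated $g+2\varepsilon$. The set of nearly optimal pairs accounts for $2\varepsilon$, and the passage from $J(t)$ to a mixture of the $g_p$ accounts for another $\varepsilon$. Theorem 2.1 shows that the stated bound is nevertheless true.

## 3. Strategy with forcing and a doubling decision horizon

Take integers $0=a_0'<a_1'<\cdots$ such that $a'_{n+1}\ge a'_n+2^nM\kappa$ and

$$F'=\bigcup_{n\ge0}[a'_n,a'_n+2^nM\kappa)$$

has density zero. Call $[a'_n,a'_{n+1})$ the $n$th *cycle*. Divide it from the left into blocks of length $2^n\kappa$, allowing the last block to be shorter. The first $M$ blocks of each cycle are exploratory and go to the $M$ pairs in turn. The others are greedy.

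**Theorem 3.1.** *Under the strategy with forcing and a doubling horizon, almost surely*

$$\lim_{t\to\infty}J(t)=g\le\lambda^*+\varepsilon.$$

*Proof.* Fix an integer $h\ge0$ and let $L=2^h\kappa$. From cycle $h$ on, only the last block of a cycle can have a nonempty remainder. So if $t$ lies in cycle $n\ge1$, at most $a'_h+(n+1)L$ moments before $t$ fall in remainders. On the other hand, the forcing in cycle $n-1$ gives $T_p(t)\ge2^{n-1}\kappa$.

Thus Lemma 2.1 applies to every $p$ and every $h$. Since $\delta(2^h\kappa)\to0$ by Lemma 1.1, almost surely $J_p(t)\to g_p$ for all $p$.

Every greedy block is preceded by an exploratory block at least as long, so $\ell(t)\le X(t)=o(t)$. Apply Lemma 2.2 with $b=\rho=0$, and then (1.2). ∎

## 4. Randomized strategy

Here $\varepsilon\le1$ and all blocks have length $\kappa$. After the first $M$ blocks, the pair for each block is drawn at random. Conditionally on the past, the leader has probability $1-\varepsilon$ and each other pair has probability $\varepsilon/(M-1)$. The block is greedy if the leader is drawn, and exploratory otherwise.

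(In [2, (4.2)] the second probability is misprinted as $1/(M-1)$. The value above makes the probabilities sum to one and is the value used in the proofs there.)

**Theorem 4.1.** *Under the randomized strategy, almost surely*

$$\limsup_{t\to\infty}|J(t)-g|\le\varepsilon(\|c\|+1).$$

*Proof.* Both $J(t)$ and $g$ lie in $[0,\|c\|]$, so we may assume $\varepsilon<1$. At each draw, every pair has conditional probability at least $q=\min\{1-\varepsilon,\varepsilon/(M-1)\}>0$. A given pair is therefore missed by $n$ specified consecutive draws with probability at most $(1-q)^n$. Hence almost surely every pair is used infinitely often. Lemma 2.1 with $L=\kappa$ gives $\limsup_t|J_p(t)-g_p|\le\varepsilon$ a.s. for all $p$.

Each draw is exploratory with conditional probability $\varepsilon$, so $X(t)/t\to\varepsilon$ a.s. by the strong law. Since $\ell(t)\le\kappa$, Lemma 2.2 applies with $b=\rho=\varepsilon$. ∎

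## 5. An example

We show that $\varepsilon$ in the conclusion of Theorem 2.1 cannot be replaced by $\alpha\varepsilon$ for any constant $\alpha<1$. The proofs above do not depend on this section.

Fix $0<\eta<1/3$. Let $E=\{0,1,2\}$, $U=\{0,1\}$, $u_1\equiv0$, $u_2\equiv1$, and

$$c(x,v)=\varepsilon\max\{x,v\}\quad(x=0,1),\qquad c(2,v)=(1-2\eta)\varepsilon.$$

There are two arms, one for each point of $\Theta$, and an idle arm does not move. Arm 1 starts at $1$. From any state, under control $v$, it moves to $v$ with probability $1-\eta$ and to $1-v$ otherwise. Arm 2 starts at $2$ and always moves to $2$.

Any two rows of a kernel $P_u^\theta$ are at total variation distance at most $1-2\eta$, so (1.1) holds with $\gamma=1-2\eta$. All costs lie in $[0,\varepsilon]$, so the family $\{u_1,u_2\}$ is $\varepsilon$-optimal and $\kappa=1$ satisfies (1.3). The best pair is $(1,1)$, with $g=\eta\varepsilon$. The pair $(1,2)$ always costs $\varepsilon$, and arm 2 always costs $(1-2\eta)\varepsilon$.

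Force the pairs in lexicographic order. Put $B_0=1$, and for $n\ge1$ let $B_n$ be the state of arm 1 after the $n$th forced use of $(1,2)$. The variables $B_1,B_2,\dots$ are independent Bernoulli variables with mean $1-\eta$. As long as arm 1 has never been played greedily, the successive costs of $(1,1)$ are $\varepsilon B_0,\varepsilon B_1,\dots$

A random walk with positive drift and a positive starting point stays positive forever with positive probability. Hence, with positive probability,

$$B_0+\dots+B_n>(1-2\eta)(n+1)\qquad\text{for all }n\ge0.$$

On this event, by induction, every greedy block uses arm 2. Therefore

$$\lim_{t\to\infty}J(t)=(1-2\eta)\varepsilon=g+(1-3\eta)\varepsilon,$$

and $\eta$ can be taken arbitrarily small.
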